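# Exponent of Leaked Information in Privacy Amplification for Biased Binary Sources and Weak Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study privacy amplification of i.i.d. bits with $\Pr\{X=1\}=p$, at a fixed key rate $R$ below the entropy $h(p)$. We ask how the optimal exponent of the leaked information, over all hash functions with asymptotically uniform output, grows as Eve's channel becomes useless. Let $e^{-T}$ be the standard deviation of Eve's posterior probability of one bit. For $p=1/2$, the known expurgation exponent grows linearly in $T$. In general, the answer depends on the arithmetic of $p$. For algebraic $p$, the optimal exponent grows linearly if $R<h(p')$ for every conjugate $p'\in(0,1)$ of $p$, and it stays bounded if $R>h(p')$ for one of them. For every transcendental $p$ it is $o(T)$. For almost every $p$ it is asymptotic to $\sqrt{8V(R)T}$, where $V(R)=\int_0^1\max\{h(u)-R,0\}\,du$. Consequently, even for the binary erasure channel, the exponent has no single-letter formula built from arithmetic operations, $\exp$, $\log$ and optimization over finitely many real variables.

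## I. Introduction

Secret key agreement [1], [2] ends with privacy amplification [3]. The legitimate parties hold a string that is partly known to an eavesdropper, Eve, and they hash it to a shorter key. We measure security by the leaked information, that is, the mutual information between the key and Eve's observation, and we require the key to be asymptotically uniform. We also consider the *modified* criterion [4], which adds the nonuniformity of the key to the leaked information.

Hayashi [5] obtained an exponent for the decay of these quantities under universal hashing. For the modified criterion, his exponent is optimal above a critical rate [6], [7]. Below that rate the optimal exponent is unknown in general. Recent exact results such as [8], [9] concern random or universal hashing.

Watanabe [10] improved the exponent at low rates for a uniform bit observed through a binary erasure channel (BEC) or a binary symmetric channel (BSC). His expurgation exponent has a feature that Hayashi's lacks. Let $\sigma$ be the standard deviation of Eve's posterior probability of one bit, and let $T=\log(1/\sigma)$. Hayashi's exponent never exceeds $\log2$, whereas the expurgation exponent grows linearly in $T$. The proof uses linear hash functions and an exactly uniform source. For any other bias, the exponent of linear functions stays bounded (Remark 11).

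This paper asks whether the linear growth survives a bias when arbitrary hash functions, designed for that bias, are allowed. Throughout, $p=\Pr\{X=1\}$ and the rate $R<h(p)$ are fixed, and the block length tends to infinity before $T$ does.

We begin with algebraic $p$. Here the growth is decided by the smallest entropy $R^*(p)$ of a conjugate of $p$ in $(0,1)$. The exponent of the leaked information is of order $T$ for $R<R^*(p)$, and it is bounded for $R>R^*(p)$ (Theorem 10). Thus the security of a key can be limited by the entropy of a conjugate source that none of the parties observes.

Arithmetic effects have been noticed in related problems. They govern the exact simulation of dice by a bounded number of coin flips [11]. Li, Yao and Hayashi [7] used the source $(1/3,2/3)$ with an independent Eve to show that their converse bound is loose at low rates. He, Pradhan and Winter [12] found that the soft covering exponent of a noiseless channel differs between rational and irrational target distributions. These works do not address how the exponent grows with the noise of Eve's channel.

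We then turn to transcendental $p$, where the growth is always sublinear. For almost every $p$, we prove matching direct and converse bounds showing that the exponent is
$$(1+o(1))\sqrt{8V(R)\,T},\qquad V(R)=\int_0^1\max\{h(u)-R,0\}\,du .$$
The same formula holds for the modified criterion at rates below the min-entropy of the source (Theorem 15). It does not depend on $p$, and it exceeds both Hayashi's exponent and that of linear functions by an unbounded factor.

It follows that, under either criterion, no single-letter formula with auxiliary alphabets of bounded size gives the optimal exponent, even within a constant factor (Corollary 16). See [13] for a discussion of nonexistence statements of this kind. Our argument uses o-minimality, which was applied to a channel capacity in [14].

Section II states the problem. Section III translates it into a problem on integer polynomials. Sections IV and V treat algebraic and transcendental biases, and Section VI concludes.

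## II. Problem Formulation

Let $(X^n,Z^n)$ consist of i.i.d. copies of $(X,Z)$, where $X\in\{0,1\}$, $\Pr\{X=1\}=p\in(0,1)$, and $Z$ has a finite alphabet. A function $f_n:\{0,1\}^n\to\mathcal S_n$ produces the key $S_n=f_n(X^n)$. We call the sets $f_n^{-1}(s)$ its *bins*. Put
$$I(f_n)=I(S_n;Z^n),\qquad \tilde I(f_n)=\log|\mathcal S_n|-H(S_n|Z^n).$$
Logarithms are natural, $h$ is the binary entropy function, and $H_\infty=-\log\max\{p,1-p\}$.

**Definition 1.** A sequence $(f_n)$ *has rate* $R\ge0$ if $|\mathcal S_n|\ge2$,
$$\liminf_{n\to\infty}\tfrac1n\log|\mathcal S_n|\ge R,\qquad \log|\mathcal S_n|-H(S_n)\to0 .$$
The exponent $E(R;X|Z)$ is the supremum of $\liminf_n-\frac1n\log I(f_n)$ over these sequences. The exponent $\tilde E(R;X|Z)$ is defined in the same way from $\tilde I$.

Since $\tilde I\ge I$, we have $\tilde E\le E$. Let
$$\sigma^2=\mathrm{Var}\,[P_{X|Z}(1|Z)],\qquad T=\log(1/\sigma).$$
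For the BEC with erasure probability $\varepsilon$, we have $\sigma^2=(1-\varepsilon)p(1-p)$. For the BSC with crossover probability $\varepsilon$, we have $\sigma=p(1-p)|1-2\varepsilon|/\sqrt{P_Z(0)P_Z(1)}$. The two known lower bounds read as follows.

**Proposition 2 ([5]).**
$$\tilde E(R;X|Z)\ge\max_{0\le\theta\le1}\big[-\log\mathbb E\,[P_{X|Z}(X|Z)^\theta]-\theta R\big].$$

**Proposition 3 ([10]).** For $p=1/2$, a BEC or BSC, and $0<R<H(X|Z)$,
$$\tilde E(R;X|Z)\ge\sup_{\theta\ge1}\theta\big[\log2-R-\log(1+(4\sigma^2)^{1/\theta})\big].$$

The keys in [10] are exactly uniform, so that $I=\tilde I$ for them. Taking $\theta$ to be a small multiple of $T$ shows that this bound is of order $T$ for each $R<\log2$.

From now on $0<\sigma\le\frac12\min\{p,1-p\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend neither on $n$ nor on Eve's channel. The meaning of "large $n$" may depend on $T$. Asymptotic statements about $E$ and $\tilde E$ refer to $T\to\infty$, uniformly over Eve's channels.

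## III. Hash Functions and Integer Polynomials

Let $\xi=p/(1-p)$. For a polynomial $P(z)$, write $P[j]$ for the coefficient of $z^j$, and put
$$\|P\|=\max\{|P(z)|:z\in\mathbb C,\ |z-\xi|\le\sigma\}.$$
We say that $P$ is *supported on* $\mathcal J$ if $P[j]=0$ for $j\notin\mathcal J$. If $\deg P\le n$ and all $|P[j]|\le C^n$, Taylor expansion gives
$$(z-\xi)^{t+1}\mid P\quad\Longrightarrow\quad\|P\|\le C^n\sigma^t.\tag{1}$$

The weight enumerator of $A\subset\{0,1\}^n$ is $W_A(z)=\sum_{x\in A}z^{|x|}$, where $|x|$ is the Hamming weight. *Layer* $j$ is the set of words of weight $j$. A nonempty subset of a layer is a *$t$-design* if any $t$ coordinates have the same distribution in the subset as in the whole layer. A set is *$t$-regular* if it meets every layer in a $t$-design or not at all. Disjoint unions and complements of $t$-regular sets are $t$-regular.

For real $\kappa$, let
$$\mathrm{dev}(A,\kappa)=\mathbb E\big[(\Pr\{X^n\in A|Z^n\}-\kappa)^2\big].$$
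This is smallest at $\kappa=\Pr A$. There are at most $2^n$ nonempty bins, and each has probability at least $\min\{p,1-p\}^n$. Pinsker's inequality and the $\chi^2$ bound on divergence therefore give
$$2\max_A\mathrm{dev}(A,\Pr A)\le I(f_n)\le C^n\max_A\mathrm{dev}(A,\Pr A),\tag{2}$$
$$\tilde I(f_n)\le|\mathcal S_n|^2\max_A\mathrm{dev}(A,1/|\mathcal S_n|),\tag{3}$$
where $A$ ranges over the bins.

**Lemma 4.** Let $\Delta=W_A-\kappa(1+z)^n$. Then $\mathrm{dev}(A,\kappa)\ge C^{-n}\|\Delta\|^2$. If $A$ is $t$-regular, then also $\mathrm{dev}(A,\kappa)\le C^n(\|\Delta\|^2+\sigma^{2t})$.

*Proof.* Expand $\mathbf 1_A(x)-\kappa=\sum_{J\subset\{1,\dots,n\}}g_J\prod_{i\in J}(x_i-p)$. Conditioning on $Z^n$ replaces $x_i$ by $P_{X|Z}(1|Z_i)$. These variables are independent, with mean $p$ and variance $\sigma^2$. Hence
$$\mathrm{dev}(A,\kappa)=\sum_Jg_J^2\sigma^{2|J|}.\tag{4}$$
Let $\phi(u)=\sum_Jg_J(u-p)^{|J|}$. This is the mean of $\mathbf 1_A-\kappa$ under bias $u$, so $\phi(u)=\Delta(z)/(1+z)^n$ with $z=u/(1-u)$.

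The image of the disc $|u-p|\le\sigma$ lies between the discs of radii $\sigma$ and $C\sigma$ about $\xi$. Enlarging a disc by the factor $C$ raises the maximum of a polynomial of degree at most $n$ by a factor at most $C^n$. Thus $\mu=\max_{|u-p|\le\sigma}|\phi(u)|$ equals $\|\Delta\|$ up to a factor $C^{\pm n}$. The Cauchy–Schwarz inequality gives $\mu^2\le2^n\mathrm{dev}(A,\kappa)$, which proves the first claim.

For $J\ne\emptyset$ we have $g_J=\mathbb E\big[\mathbf 1_A(X^n)\prod_{i\in J}\frac{X_i-p}{p(1-p)}\big]$. Hence $|g_J|\le2^n$, and the terms of (4) with $|J|>t$ sum to at most $8^n\sigma^{2t}$. If $A$ is $t$-regular and $|J|=k\le t$, then $g_J$ depends only on $k$. It therefore equals $a_k/\binom nk$, where $a_k=\phi^{(k)}(p)/k!$. By Parseval's identity, these terms sum to at most $\sum_ka_k^2\sigma^{2k}\le\mu^2$. ∎

All our converse bounds start from the next lemma.

**Lemma 5.** Let $(f_n)$ have rate $R\ge0$, and let $R'<R$. For large $n$ there is a nonempty bin $A$ such that the integer polynomial $P=(1+z)W_A'-nW_A$ is nonzero,
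$$\max\{W_A[j],\,|P[j]|\}\le e^{n(h(j/n)-R')}\quad(0\le j\le n),$$
and $I(f_n)\ge\sigma^2C^{-n}\|P\|^2$.

*Proof.* The number $M$ of nonempty bins is at least $e^{H(S_n)}$. Hence $M\ge2$ and $M\ge e^{n(R-o(1))}$. The average of $\sum_jW_A[j]/\binom nj$ over these bins is $(n+1)/M$. So one of them has $W_A[j]\le(n+1)\binom nj/M$ for all $j$, which implies both coefficient bounds.

If $P=0$, then $W_A=W_A[0](1+z)^n$, so $A$ is empty or the whole cube. Both are excluded. Finally, $P=(1+z)\Delta'-n\Delta$ for $\Delta=W_A-(\Pr A)(1+z)^n$. Bernstein's inequality $\|\Delta'\|\le n\|\Delta\|/\sigma$, Lemma 4 and (2) give the last claim. ∎

For the direct bounds, we cut each layer into small designs. Elias [15] extracts randomness by cutting layers into parts of equal size, and the design property adds secrecy, as it does for resilient functions [16]. Small designs and partitions into designs were obtained probabilistically in [17], [18]. We need strength linear in $n$ with parts of arbitrarily small exponential size, and we give a direct construction.

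**Lemma 6.** For every $\eta\in(0,1/2)$ there are an integer $\ell$ and $\tau>0$ with the following property. For each large multiple $n$ of $\ell$ there is an integer $D\le e^{\eta n}$ such that every layer $j\in[\eta n,(1-\eta)n]$ contains
$$N_j=\Big\lfloor\tbinom nj/D\Big\rfloor-1$$
disjoint $t$-designs of size $D$, where $t=\lfloor\tau n\rfloor$.

*Proof.* Split the coordinates into $m=n/\ell$ blocks of length $\ell$. A *cell* is the set of words with prescribed weights in all blocks. Its *type* is $\nu=(\nu_0,\dots,\nu_\ell)$, where $\nu_w$ counts the blocks of weight $w$. The number of cells of type $\nu$ is the multinomial coefficient $\binom m\nu$.

Within layer $j$, the entries $\nu_0,\nu_1$ are affine functions of $\nu_2,\dots,\nu_\ell$ with integer coefficients. We use $\nu_2,\dots,\nu_\ell$ as coordinates. Let $\pi$ be the distribution of the type of a uniform word in layer $j$. We use the bound $L(x):=\mathrm{lcm}(1,\dots,\lfloor x\rfloor)\le3^x$ [19].

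*Step 1: the number of cells.* A prime $q$ divides $\binom m\nu$ with exponent
$$\sum_{i\ge1}\Big(\lfloor m/q^i\rfloor-\sum_w\lfloor\nu_w/q^i\rfloor\Big)\le\sum_{i\ge1}\min\{\ell,\lfloor m/q^i\rfloor\}.$$
So every $\binom m\nu$ divides $D_1=\prod_{k=1}^\ell L(m/k)\le3^{m(1+\log\ell)}$. Fix $\ell\ge2$ so large that $D_1\le e^{\eta n/4}$. Call a quantity *negligible* if it is at most $e^{\gamma(\tau)n}$ for large $n$, uniformly in $j$, where $\gamma(\tau)\to0$ as $\tau\to0$.

*Step 2: splitting the cells.* By factoring each $\binom\ell w$ into primes, identify a cell with $\prod_{q\le\ell}\mathbb F_q^{n_q}$, where $n_q\le n$. Any $t$ bits depend on at most $s=\ell t$ of the new coordinates.

Let $r$ be the least integer with $2^r>s\binom ns\ell^s$. Choosing columns greedily gives an $r\times n_q$ matrix over $\mathbb F_q$ in which any $s$ or fewer columns are independent. Take the product over $q$ of the row spaces, and call its cosets *atoms*. Any $t$ bits have the same distribution in an atom as in its cell. The atoms of a cell have a common size, which divides the negligible integer $D_2=(\ell!)^r$.

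*Step 3: moments.* An integer-valued polynomial $F(\nu)$ of degree at most $t$ is an integer combination of the products $\prod_{w\ge2}\binom{\nu_w}{k_w}$ with $\sum k_w\le t$. Hence it is an integer combination of products of $k\le s$ distinct bits. Such a product has mean $\binom jk/\binom nk$ in layer $j$.

Now $\binom nk$ divides $\binom ns\binom sk$, which divides the negligible integer $\binom nsL(s)$. Let $D_3$ be a multiple of this integer in $[e^{\eta n/4},2e^{\eta n/4}]$. Then $D_3\,\mathbb E_\pi F\in\mathbb Z$. Set $D=D_1D_2D_3$, which is at most $e^{\eta n}$ for small $\tau$.

*Step 4: rounding.* Let $\beta$ be the binomial distribution with parameters $(\ell,j/n)$, and put $\nu_w^*=\lfloor m\beta_w\rfloor$ for $w\ge2$. The *nodes* are the points $\nu^*+a$ with integers $a_w\ge0$ and $\sum a_w\le t$. For small $\tau$ they are types close to $m\beta$. The usual lower bound on the probability of a type shows that $1/\pi$ is negligible at the nodes.

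The Lagrange basis for polynomials of degree at most $t$ on the nodes is
$$\Lambda_a(\nu^*+x)=\binom{t-\sum x_w}{t-\sum a_w}\prod_{w\ge2}\binom{x_w}{a_w}.$$
These polynomials are integer-valued, and $|\Lambda_a|\le\binom{2n}t^\ell$ on all types. For $k=0,1,\dots$, put
$$b_k(\nu)=\lfloor kD_3\pi(\nu)\rfloor+\rho_k(\nu),\qquad \rho_k(\nu^*+a)=\sum_\nu\{kD_3\pi(\nu)\}\Lambda_a(\nu),$$
where $\{\cdot\}$ is the fractional part and $\rho_k=0$ off the nodes. By Step 3, $\rho_k$ takes integer values. By construction,
$$\sum_\nu b_k(\nu)F(\nu)=kD_3\,\mathbb E_\pi F\qquad(\deg F\le t).\tag{5}$$
The values $|\rho_k|$ are negligible, uniformly in $k$. For small $\tau$, they are therefore much smaller than $D_3\pi$ at the nodes. Hence $b_0=0$ and $b_{k-1}\le b_k\le(k+1)D_3\pi$.

*Step 5: the designs.* Form the $k$th set by taking, from every cell of type $\nu$, exactly
$$D_1D_2\,\big(b_k(\nu)-b_{k-1}(\nu)\big)\big/\tbinom m\nu$$
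words, in whole atoms not used before. The cell has $\pi(\nu)\binom nj/\binom m\nu$ words, so this is possible as long as $(k+1)D\le\binom nj$. By (5) with $F=1$, each set has $D$ words.

Among the words of type $\nu$, the weights of any $t$ blocks are sampled without replacement from $\nu$. So the distribution of any $t$ bits is a polynomial in $\nu$ of degree at most $t$. By Step 2 and (5), each set is a $t$-design. ∎

We set $N_j=0$ for the other layers. Lemma 6 remains true if $\tau$ is decreased. In direct bounds we may assume that $\ell$ divides $n$, by discarding fewer than $\ell$ bits.

**Lemma 7.** In the setting of Lemma 6, let $M=\lceil e^{nR}\rceil$ with $R>0$. Suppose that $W\in\mathbb Z[z]$ satisfies
$$0\le MW[j]\le N_j\ \text{ for all }j,\qquad MDW(\xi)=(1-o(1/n))(1+\xi)^n.\tag{6}$$
Then there is a sequence $(f_n)$ of rate $R$ such that, for every real $\kappa$,
$$I(f_n)\le C^n\big(\|MDW-\kappa(1+z)^n\|^2+\sigma^{2t}\big).$$

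*Proof.* Give $W[j]$ designs of layer $j$ to each of $M$ bins, and put all remaining words in one extra bin. The first $M$ bins are equally likely, and the extra bin has probability $o(1/n)$. Hence $H(S_n)\ge\log M-o(1)$. All bins are $t$-regular, with enumerators $DW$ or $(1+z)^n-MDW$. Apply Lemma 4 and (2). ∎

The last tool is Hermite interpolation. Fix distinct nonzero complex numbers $\xi_1,\dots,\xi_d$, and let $\Pi_i=\prod_{k\ne i}(z-\xi_k)^{t+1}$. For a polynomial $F$, define
$$\mathcal I_{i,l}F=z^l\,\Pi_i\cdot\big(\text{Taylor polynomial of degree $t$ of }Fz^{-l}/\Pi_i\text{ at }\xi_i\big).$$
It is supported on $\{l,\dots,l+d(t+1)-1\}$, is divisible by $\Pi_i$, and is congruent to $F$ modulo $(z-\xi_i)^{t+1}$.

**Lemma 8.** Fix $\xi_1,\dots,\xi_d$ and $c_0>0$. For small $\tau$, large $n$ and $t=\lfloor\tau n\rfloor$, the following holds. Let $W_0$ be supported on an interval $\mathcal J\subset\{0,\dots,n\}$ of at least $c_0n$ integers, with
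$$0<W_0[j]\le(n+1)\tbinom nk^2W_0[j']\qquad(j,j'\in\mathcal J,\ |j-j'|\le k\le n/2).\tag{7}$$
Let $\Delta_i$ be polynomials with $|\Delta_i(z)|\le e^{-c_0n}W_0(|z|)$ for $|z-\xi_i|\le c_0$. Then there is a polynomial $Y$ such that $|Y[j]|\le e^{-c_0n/2}W_0[j]$ for all $j$, and $Y\equiv\Delta_i \pmod{(z-\xi_i)^{t+1}}$ for all $i$.

*Proof.* Choose $r\le c_0$ so that the closed discs $|z-\xi_i|\le r$ are disjoint and $\big|\log|z/\xi_i|\big|\le c_0/4$ on them. Let $j_i$ maximize $W_0[j]|\xi_i|^j$. Choose $l_i$ so that $\{l_i,\dots,l_i+d(t+1)-1\}$ lies in $\mathcal J$ and contains $j_i$. On the $i$th disc,
$$|\Delta_i(z)z^{-l_i}|\le(n+1)e^{-3c_0n/4}\,W_0[j_i]\,|\xi_i|^{j_i-l_i}.$$
By Cauchy's estimates, the coefficients of $\mathcal I_{i,l_i}\Delta_i$ have modulus at most $(n+1)C^te^{-3c_0n/4}W_0[j_i]$. By (7), the polynomial $Y=\sum_i\mathcal I_{i,l_i}\Delta_i$ has the required properties when $\tau$ is small. ∎

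In our applications the data are invariant under complex conjugation. Taking real parts of the coefficients, we may assume that $Y$ is real.

## IV. Source with Algebraic Bias

In this section $p$ is algebraic of degree $d$, with conjugates $p_1=p,p_2,\dots,p_d$. The numbers $\xi_i=p_i/(1-p_i)$ are the conjugates of $\xi$. None of them is $0$ or $-1$, and $\xi_i$ is real and positive exactly when $p_i\in(0,1)$. Define
$$R^*(p)=\min\{h(p_i):p_i\in(0,1)\}.$$

**Lemma 9.** Let $t\ge1$, and let $\mathcal J\subset\{0,\dots,n\}$ be an interval of at least $d(t+1)$ integers. Let $\mathcal L$ be the space of real polynomials supported on $\mathcal J$ that are, for each $i$, congruent to a constant multiple of $(1+z)^n$ modulo $(z-\xi_i)^{t+1}$. The constant may depend on $i$. Then $\mathcal L$ is spanned by integer polynomials whose coefficients have modulus at most $C^t\binom{2n}t^2$.

*Proof.* Let $Q\in\mathbb Z[z]$ be the minimal polynomial of $\xi$, and let $l=\min\mathcal J$. For $0\le k<d$, put
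$$B_k=\sum_i\mathcal I_{i,l}\Big[\xi_i^{\,l+k}\Big(\frac{1+z}{1+\xi_i}\Big)^n\Big].$$
The coefficients of $B_k$ are Galois invariant, hence rational, and $B_k\in\mathcal L$. They are computed by expanding
$$\Big(1+\frac{z-\xi_i}{1+\xi_i}\Big)^n,\qquad\Big(1+\frac{z-\xi_i}{\xi_i}\Big)^{-l},\qquad\frac1{\Pi_i}$$
to order $t$. So each is a polynomial of degree $O(t)$ in the fixed algebraic numbers $\xi_i^{\pm1}$, $(1+\xi_i)^{-1}$ and $(\xi_i-\xi_{i'})^{-1}$. This polynomial has integer coefficients whose moduli sum to at most $C^t\binom{2n}t^2$. Multiplying $B_k$ by a suitable positive integer at most $C^t$ therefore gives an integer polynomial of the required size.

Since $B_k\equiv z^{l+k}\pmod Q$, the $B_k$ form a basis of $\mathbb R[z]/(Q)$. An element of $\mathcal L$ that is divisible by $Q$ is divisible by $Q^{t+1}$. Hence $\mathcal L$ is spanned by the $B_k$ and the polynomials $z^jQ^{t+1}$ supported on $\mathcal J$. ∎

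**Theorem 10.** Let $p\in(0,1)$ be algebraic.

1. If $0\le R<R^*(p)$, then $cT\le E(R;X|Z)\le2T+C$ for large $T$.
2. If $R^*(p)<R<h(p)$, then $E(R;X|Z)\le C$ for large $T$.

*Proof.* *Converse.* Take $A$ and $P$ from Lemma 5. The leading coefficient of $P$ is a nonzero integer, so $\|P\|\ge\sigma^n$. This gives $E\le2T+C$.

For part 2, choose $p_i\in(0,1)$ and $R'$ with $h(p_i)<R'<R$. Every weight $j$ occurring in $A$ has $h(j/n)\ge R'$. So all these weights lie strictly on the same side of $np_i$, and
$$P(\xi_i)=(1+\xi_i)\sum_jW_A[j]\,\xi_i^{\,j-1}(j-np_i)\ne0 .$$
Thus $P$ vanishes at no conjugate of $\xi$. Let $b$ be a positive integer such that $b\xi$ is an algebraic integer. Then $b^{nd}\prod_kP(\xi_k)$ is a nonzero integer. Since $|P(\xi_k)|\le C^n$ for all $k$, we get $\|P\|\ge|P(\xi)|\ge C^{-n}$. Part 2 follows.

*Direct part.* Since $E$ is nonincreasing in $R$, we may assume $R>0$. Choose $0<\eta<u_0<1/2$ with $R+4\eta<h(u_0)<R^*(p)$, and apply Lemma 6. Let $\mathcal J=\{j_0,\dots,j_1\}$ be the set of integers in $[u_0n,(1-u_0)n]$. For a small $\mu>0$ and $m=\lceil\mu n\rceil$, put
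$$W_0=(1+z)^m\sum_{j=j_0}^{j_1-m}\binom{n-m}jz^j .$$
If $\mu$ is small, then $e^{n(R+3\eta)}\le W_0[j]\le\binom nj$ on $\mathcal J$.

To check (7), take the largest term $\binom ma\binom{n-m}{j-a}$ of $W_0[j]$. Moving each of its lower indices by at most $k$ gives a term of $W_0[j']$. Each move changes the term by a factor at most $\binom nk$.

Let $\kappa_i=1$ if $\xi_i>0$, and $\kappa_i=0$ otherwise. We claim that $\Delta_i=\kappa_i(1+z)^n-W_0$ satisfies the hypothesis of Lemma 8. If $\xi_i>0$, then $p_i\in(u_0,1-u_0)$. For small $\mu$ and $z$ near $\xi_i$, Hoeffding's inequality gives
$$|\Delta_i(z)|\le(1+|z|)^n-W_0(|z|)\le e^{-cn}W_0(|z|).\tag{8}$$
Otherwise $|1+z|\le(1-c)(1+|z|)$ near $\xi_i$, and so $|\Delta_i(z)|\le(1-c)^mW_0(|z|)$. This proves the claim.

Lemma 8 gives $Y$ such that $W_0+Y$ lies in the space $\mathcal L$ of Lemma 9. Let $M=\lceil e^{nR}\rceil$. Expand $(1-n^{-2})(W_0+Y)/(MD)$ in a basis from Lemma 9, and round the coordinates to integers. The result is an integer polynomial $W\in\mathcal L$.

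For small $\tau$, rounding changes each coefficient by at most $e^{\eta n}$. Since $MDe^{\eta n}\le2e^{-\eta n}W_0[j]$ on $\mathcal J$, we obtain
$$MDW[j]=\big(1-n^{-2}+O(e^{-cn})\big)W_0[j].$$
Together with $DN_j\ge\binom nj-2D$ on $\mathcal J$ and (8), this gives (6).

As $W\in\mathcal L$, there is a real $\kappa$ such that $(z-\xi)^{t+1}$ divides $MDW-\kappa(1+z)^n$. By (1) and Lemma 7, $I(f_n)\le C^n\sigma^{2t}$. Thus $E\ge2\tau T-C$, where $\tau$ does not depend on $T$. ∎

For rational $p$, part 1 covers every rate below $h(p)$. In contrast, $p=(3+\sqrt2)/7$ has $h(p)\approx0.659$, while its conjugate $(3-\sqrt2)/7$ gives $R^*(p)\approx0.535$. Between these two rates the exponent stays bounded, however noisy Eve's channel is.

**Remark 11.** Nonlinear functions are necessary when $p\ne1/2$. A nonconstant linear key determines the parity of some $w\ge1$ bits. For the indicator of odd parity, $|g_{\{i\}}|=|1-2p|^{w-1}$ at each of these bits. By data processing, (2) and (4), we get $I(f_n)\ge2\sigma^2|1-2p|^{2n}$. So the exponent of linear functions is at most $2\log(1/|1-2p|)$.

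## V. Source with Transcendental Bias

By Lemma 5, we need to know how small an integer polynomial with bounded coefficients can be on a small disc. This is a variant of the integer Chebyshev problem [20]. Lower bounds on $|P(\xi)|$ for almost all $\xi$ are classical [21], [22], but we need a bound on the disc with the exact leading constant. We combine a localized form of Mahler's discriminant inequality [23] with mixed areas. The use of convex bodies to measure heights comes from the arithmetic of toric varieties [24].

Let $P=az^l\prod_{i=1}^d(z-\alpha_i)$ be a nonzero integer polynomial, with $|\alpha_1|\ge\dots\ge|\alpha_d|>0$. Consider the broken line through the points
$$\big(l+d-i,\ \log|a\alpha_1\cdots\alpha_i|\big),\qquad0\le i\le d .$$
It is concave, and both its endpoints have nonnegative height. Let $\Gamma_P$ be the region between this line and the horizontal axis. By Jensen's formula,
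$$\max_{(x,y)\in\Gamma_P}(sx+y)=\frac1{2\pi}\int_0^{2\pi}\log|P(e^{s+\mathrm i\theta})|\,d\theta\qquad(s\in\mathbb R).\tag{9}$$
Hence $\Gamma_{PQ}$ is the Minkowski sum $\Gamma_P+\Gamma_Q$. The largest height in $\Gamma_P$ is $\log\mathsf M(P)$, where $\mathsf M(P)=|a|\prod_i\max\{1,|\alpha_i|\}$ is the Mahler measure. It is multiplicative, and
$$\mathsf M(P)\le\max_{|z|=1}|P(z)|\le\sum_j|P[j]|\le2^d\,\mathsf M(P).\tag{10}$$
Multiplicativity and (10) also hold for complex polynomials.

Fix a convex polygon $\Omega$ of area $|\Omega|>0$. The mixed area $\mathrm{MA}(\Gamma,\Omega)$ is nonnegative, monotone and Minkowski additive in the compact convex set $\Gamma$. It satisfies $\mathrm{MA}(\Omega,\Omega)=|\Omega|$ and Minkowski's inequality $\mathrm{MA}(\Gamma,\Omega)^2\ge|\Gamma||\Omega|$. For a segment $\Gamma$, it is half the length times the width of $\Omega$ in the normal direction [25].

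Put $\mathrm{ht}(P)=\mathrm{MA}(\Gamma_P,\Omega)/\sqrt{|\Omega|}$. Then
$$\mathrm{ht}(PQ)=\mathrm{ht}(P)+\mathrm{ht}(Q),\qquad|\Gamma_P|\le\mathrm{ht}(P)^2,\qquad d+\log\mathsf M(P)\le C\,\mathrm{ht}(P).\tag{11}$$
The last bound holds because $\Gamma_P$ contains a horizontal segment of length $d$ and a vertical one of length $\log\mathsf M(P)$.

Finally, let $\mathcal N(s)$ be the number of indices $i$ with $|\alpha_i-\xi|\le e^{-s}$, and put
$$\omega_T(P,\xi)=\int_0^T\mathcal N(s)\,ds=\sum_i\log^+\frac1{\max\{e^{-T},|\alpha_i-\xi|\}}.$$
This quantity is additive over products, and it is nondecreasing and concave in $T$. Jensen's formula on the circle $|z-\xi|=e^{-T}$ gives
$$\log\|P\|\ge-\omega_T(P,\xi)-|\log\xi|\deg P.\tag{12}$$

**Lemma 12.** Fix $\Omega$, $B>1$ and $\delta>0$. For large $T$, every $\xi\in[1/B,B]$ and every $P\in\mathbb Z[z]$ with $P(0)\ne0$ and no repeated roots satisfy
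$$\omega_T(P,\xi)\le(1+\delta)\sqrt{2T}\,\mathrm{ht}(P)+2T .$$

*Proof.* We may assume $d\ge1$. Put $\rho_{ij}=|\alpha_i-\alpha_j|/\max\{|\alpha_i|,|\alpha_j|\}\le2$. We have
$$|a|^{d-1}\prod_{i<j}\max\{|\alpha_i|,|\alpha_j|\}=\prod_{i=1}^{d-1}|a\alpha_1\cdots\alpha_i|\le e^{|\Gamma_P|}.$$
The discriminant of $P$ is a nonzero integer, so
$$0\le2|\Gamma_P|+\sum_{i\ne j}\log\rho_{ij}.\tag{13}$$

Let $s_0=T^{1/4}$, and call the $k=\mathcal N(s_0)$ roots within $e^{-s_0}$ of $\xi$ *near*. Expanding the Vandermonde determinant of the other roots shows that $\prod_{i<j}\rho_{ij}\le d!$ over those roots. At most $2kd$ ordered pairs involve a near root. If both roots are near, then
$$\rho_{ij}\le4B\max\{|\alpha_i-\xi|,|\alpha_j-\xi|\}.$$
The sum of $-\log\max\{|\alpha_i-\xi|,|\alpha_j-\xi|\}$ over ordered pairs of distinct near roots is $s_0k(k-1)+\int_{s_0}^\infty\mathcal N(\mathcal N-1)\,ds$. Thus (13) gives
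$$\begin{aligned}\int_{s_0}^\infty\mathcal N(\mathcal N-1)\,ds&\le2|\Gamma_P|+2d\log d+2kd\log(4B)-s_0k(k-1)\\&\le2|\Gamma_P|+2d\log(4Bd)+\frac{(d\log4B)^2}{s_0}\\&\le2(1+\delta/2)^2\,\mathrm{ht}(P)^2+C,\end{aligned}$$
where the last step uses (11) and large $T$. By the Cauchy–Schwarz inequality,
$$\omega_T(P,\xi)\le ds_0+T+\Big(T\int_{s_0}^\infty\mathcal N(\mathcal N-1)\,ds\Big)^{1/2}.$$
Since $ds_0\le CT^{1/4}\mathrm{ht}(P)$, the claim follows. ∎

The term $2T$ matters, because it would be incurred once for each repetition of a factor. We now remove it for almost all $\xi$.

By a *profile* we mean the region $K$ between the horizontal axis and a continuous, concave, nonnegative function on a closed subinterval of $[0,1]$. An integer polynomial $P$ *fits* $nK$ if $(j,\log|P[j]|)\in nK$ whenever $P[j]\ne0$.

**Proposition 13.** Each statement below holds for every profile $K$, every $\delta>0$, all large $T$, all large $n$, and every nonzero $P\in\mathbb Z[z]$ that fits $nK$.

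1. For every transcendental $\xi>0$, we have $\|P\|\ge e^{-\delta Tn}$.
2. For every $\xi>0$ outside a fixed Lebesgue null set, we have $\|P\|>\exp\big(-n\sqrt{2T(|K|+\delta)}\big)$.

*Proof.* Choose a convex polygon $\Omega$ with rational vertices that contains $K$ in its interior and has $|\Omega|<|K|+\delta/2$. The right side of (9) is at most $\log(n+1)+\max_j(js+\log|P[j]|)$. Hence $\Gamma_P\subset n\Omega$ for large $n$, and $\mathrm{ht}(P)\le n\sqrt{|\Omega|}$.

Let $Q$ range over the nonconstant irreducible polynomials in $\mathbb Z[z]$ with positive leading coefficient and $Q(0)\ne0$. By (12) and additivity, it suffices to prove the following for each fixed $\gamma>0$ and all large $T$, uniformly in $Q$:
$$\omega_T(Q,\xi)\le\gamma T\,\mathrm{ht}(Q)\quad\text{for part 1},\tag{14}$$
$$\omega_T(Q,\xi)\le(1+4\gamma)\sqrt{2T}\,\mathrm{ht}(Q)\quad\text{for part 2}.\tag{15}$$

If (14) fails and $T$ is large, Lemma 12 gives $\mathrm{ht}(Q)\le4/\gamma$. By (10) and (11), only finitely many $Q$ satisfy this. For each of them $\omega_T(Q,\xi)$ is bounded in $T$, because $Q(\xi)\ne0$. This proves (14).

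For (15), it suffices to treat integer $T$ and almost every $\xi\in[1/B,B]$, for fixed $\Omega$, $\gamma$ and $B$. Indeed, only countably many such triples are needed. Call $Q$ *bad at* $(\xi,T)$ if (15) fails. Let $T'=T(1+3\gamma)/(1+4\gamma)$, and choose $O(e^{T'})$ grid points that are $e^{-T'}$-dense in $[1/B,B]$.

Suppose that $Q$ is bad at $(\xi,T)$, and let $\xi_0$ be a grid point within $e^{-T'}$ of $\xi$. By concavity and (11), for large $T$,
$$\omega_{T'}(Q,\xi_0)\ge\frac{T'}T\,\omega_T(Q,\xi)-(\log2)\deg Q\ge(1+2\gamma)\sqrt{2T}\,\mathrm{ht}(Q).\tag{16}$$
Apply Lemma 12 at $(\xi_0,T')$, with tolerance $\gamma$, to any finite product of distinct $Q$ that satisfy the outer inequality in (16). It gives
$$\sum_Q\mathrm{ht}(Q)\le\sqrt{2T}/\gamma .$$
Consequently, the polynomials that are bad at $(\xi,T)$ for some $\xi\in[1/B,B]$ have $O(\sqrt T\,e^{T'})$ roots in total.

If $Q$ is bad at $(\xi,T)$ but not at $(\xi,T-1)$, then $\omega_T(Q,\xi)>\omega_{T-1}(Q,\xi)$. So $\xi$ is within $e^{1-T}$ of a root of $Q$. The set of $\xi$ for which such a $Q$ exists has measure $O(\sqrt T\,e^{T'-T})$, which is summable in $T$.

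By the Borel–Cantelli lemma, for almost every $\xi$ the set of bad polynomials is finite and nonincreasing from some $T$ on. If $\xi$ is also transcendental, each of them eventually ceases to be bad. This proves (15). ∎

The pigeonhole principle shows that the constant in part 2 is best possible. To construct hash functions we need more, namely enough small polynomials to span a whole coordinate space.

**Lemma 14.** Let $\xi$ satisfy part 2 of Proposition 13. Let $0<R_1<R_2=h(u_0)$ with $u_0<1/2$, and let $\zeta>0$. For large $T$ and large $n$, there is an interval $\mathcal J$ of integers, with endpoints within $\zeta n$ of $u_0n$ and $(1-u_0)n$, that has the following property. The space of real polynomials supported on $\mathcal J$ is spanned by integer polynomials $Q$ with
$$|Q[j]|\le e^{-nR_1}\tbinom nj,\qquad\|Q\|\le\exp\Big(-n\sqrt{2T}\big(\sqrt{V(R_2)}-\zeta\big)\Big).$$

*Proof.* Let $\gamma>0$ be small. Put $\delta=\gamma^2/4$, $V=V(R_2)$ and $v=\sqrt{2T(V+\delta)}$. Let $\{j_0,\dots,j_1\}$ be the $N$ integers in $[u_0n,(1-u_0)n]$. For polynomials supported there, define the norm
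$$|P|_*=\max_j|P[j]|\,e^{-n(h(j/n)-R_2)}.$$
By Proposition 13, every nonzero integer $P$ with $\|P\|\le e^{-nv}$ has $|P|_*>1$.

*Step 1: a subspace of small codimension.* There are at least $\exp(n^2V+\gamma nN-o(n^2))$ polynomials with nonnegative integer coefficients and $|P|_*\le e^{\gamma n}$. Their Taylor coefficients at $\xi$ lie in $[0,e^{Cn}]$. Sort them into classes by locating the $k$th Taylor coefficient, for each $k\le n$, in an interval of length $e^{kT-nv}/(n+1)$. For large $T$ and $n$, the logarithm of the number of classes is at most
$$(n+1)\log2+\sum_{k\ge0}\max\{n(v+C)-kT,0\}\le\frac{n^2(v+C)^2}{2T}+o(n^2)\le n^2(V+2\delta).$$
So some class has at least $\exp(\gamma nN-3\delta n^2)$ members.

Subtract one member of this class from all of them, and call the resulting set $\mathcal P$. Its elements satisfy $|P|_*\le e^{\gamma n}$ and $\|P\|\le e^{-nv}$. Their differences also have $\|\cdot\|\le e^{-nv}$, so distinct elements are more than $1$ apart in $|\cdot|_*$.

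If the span $\mathcal W$ of $\mathcal P$ over $\mathbb Q$ has dimension $w$, comparison of volumes gives $|\mathcal P|\le(3e^{\gamma n})^w$. Hence $r:=N-w\le\gamma n$ for large $n$.

*Step 2: removing a common factor.* Let $\mathcal W_i=\mathcal W+z\mathcal W+\dots+z^i\mathcal W$. These spaces increase strictly, and $\dim\mathcal W_i\le N+i$. So there is $i\le r$ with $\dim\mathcal W_{i+1}=\dim\mathcal W_i+1$. Write $w'=\dim\mathcal W_i\ge w+i$.

For $F\in\mathcal W_i$, the requirement $zF\in\mathcal W_i$ is one linear condition. Imposing $w'-1$ such conditions in succession gives $F\ne0$ with $F,zF,\dots,z^{w'-1}F\in\mathcal W_i$. Thus
$$\mathcal W_i=G\cdot\mathrm{span}\{z^j:j\in\mathcal J\},$$
where $G\in\mathbb Z[z]$ is primitive, $G(0)\ne0$, and $\mathcal J$ is an interval of $w'$ integers.

Since $\mathcal W_i$ is supported on $\{j_0,\dots,j_1+i\}$, we have $\deg G\le r$, and the endpoints of $\mathcal J$ are within $r$ of $j_0$ and $j_1$. The polynomials
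$$Q=z^lP/G\qquad(P\in\mathcal P,\ 0\le l\le i)$$
span the polynomials supported on $\mathcal J$. They have integer coefficients by Gauss's lemma.

*Step 3: size on the disc.* By (10), $\mathsf M(G)\le\mathsf M(P)\le e^n$ for nonzero $P\in\mathcal P$. So the coefficients of $G$ have modulus at most $e^{2n}$, and $G$ fits $n([0,\gamma]\times[0,2])$. Proposition 13 gives $\|G\|\ge\exp(-n\sqrt{6\gamma T})$.

Applying (10) in the variable $(z-\xi)/\sigma$ gives $\|P/G\|\,\|G\|\le2^n\|P\|$. Therefore
$$\|Q\|\le C^n\exp\Big(-n\sqrt{2T}\big(\sqrt V-\sqrt{3\gamma}\big)\Big).$$
This is the required bound when $\gamma$ is small and $T$ is large.

*Step 4: size of the coefficients.* For $j\in\mathcal J$, put $\varrho=j/(n-j)$ and $|F|_\varrho=\sum_k|F[k]|\varrho^k$. Since $e^{nh(k/n)}\varrho^k\le(1+\varrho)^n$, we have
$$|P|_\varrho\le(n+1)e^{n(\gamma-R_2)}(1+\varrho)^n.$$
Write $G=a\prod_{|\alpha|\ge\varrho}(1-z/\alpha)\prod_{|\alpha|<\varrho}(z-\alpha)$, with $r'$ factors in the second product. Then $|a|\varrho^{r'}\ge|G(0)|\ge1$.

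Divide $P$ by the first product using geometric series in $z/\alpha$, and then by the second using geometric series in $\alpha/z$. In each division only the terms of order at most $n$ matter. There are at most $\binom{n+r}r$ of them, and each has modulus at most $1$ on $|z|=\varrho$. Hence $|P/G|_\varrho\le\binom{n+r}r^2|P|_\varrho$.

As $\varrho^{-j}(1+\varrho)^n=e^{nh(j/n)}\le(n+1)\binom nj$, we obtain
$$|Q[j]|\le\varrho^{\,l}\tbinom{n+r}r^2(n+1)^2e^{n(\gamma-R_2)}\tbinom nj .$$
Here $\varrho$ is bounded and $l\le r\le\gamma n$. For small $\gamma$, the right side is at most $e^{-nR_1}\binom nj$. ∎

**Theorem 15.**

1. For every transcendental $p\in(0,1)$ and $0\le R<h(p)$, we have $E(R;X|Z)=o(T)$.
2. For almost every $p\in(0,1)$,
$$E(R;X|Z)=(1+o(1))\sqrt{8V(R)\,T}\qquad\text{for all }0\le R<h(p),$$
$$\tilde E(R;X|Z)=(1+o(1))\sqrt{8V(R)\,T}\qquad\text{for all }0\le R<H_\infty .$$

*Proof.* *Converse.* The polynomial of Lemma 5 fits $nK$, where
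$$K=\{(u,y):0\le u\le1,\ 0\le y\le h(u)-R'\}$$
has area $V(R')$. Proposition 13 gives $E\le2\delta T+C$ for transcendental $p$. It gives $E\le\sqrt{8T(V(R')+\delta)}+C$ for almost every $p$. Since $\delta>0$ and $R'<R$ are arbitrary and $\tilde E\le E$, all the upper bounds follow.

*Preparation for the direct parts.* By monotonicity in $R$ and continuity of $V$, we may assume $R>0$. Let $M=\lceil e^{nR}\rceil$, and choose $R<R_1<R_2=h(u_0)<h(p)$ with $u_0<1/2$. Apply Lemma 6 with $\eta<\frac12\min\{u_0,R_1-R\}$. If $R<H_\infty$, also require $h(\eta)<H_\infty-R$.

Apply Lemma 14 with $\zeta$ so small that $\mathcal J$ lies in $[\eta n,(1-\eta)n]$ and contains all integers within $\zeta n$ of $pn$. Put
$$v=\sqrt{2T}\big(\sqrt{V(R_2)}-\zeta\big),\qquad W_0=\sum_{j\in\mathcal J}\tbinom njz^j .$$
Then $W_0$ satisfies (7). By Hoeffding's inequality, on a fixed neighborhood of $\xi$,
$$|(1+z)^n-W_0(z)|\le(1+|z|)^n-W_0(|z|)\le e^{-cn}W_0(|z|).\tag{17}$$
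We use Lemma 8 with the single point $\xi$. The admissible $\tau$ does not depend on $T$, so $\sigma^t\le e^{-nv}$ for large $T$ and $n$.

For a real polynomial $F$ supported on $\mathcal J$, let $\langle F\rangle\in\mathbb Z[z]$ be obtained by rounding its coordinates in a basis from Lemma 14. Then
$$MD\,\big|\langle F\rangle[j]-F[j]\big|\le e^{-cn}\tbinom nj,\qquad\|\langle F\rangle-F\|\le(n+1)e^{-nv}.\tag{18}$$
For each $j\in\mathcal J$, some basis polynomial has a nonzero integer coefficient at $j$. Hence $\binom nj\ge e^{nR_1}\ge e^{cn}MD$ on $\mathcal J$.

*Direct part for $E$.* Apply Lemma 8 to $\Delta=(1+z)^n-W_0$ to obtain $Y$. Put $\kappa=1-n^{-2}$ and
$$W=\big\langle\kappa(W_0+Y)/(MD)\big\rangle .$$
On $\mathcal J$ we have $MDW[j]=(\kappa+O(e^{-cn}))\binom nj$. Together with (17), this gives (6). By (1) and (18),
$$\|MDW-\kappa(1+z)^n\|\le C^ne^{-nv}.$$
Lemma 7 yields $E\ge2v-C$. Letting $T\to\infty$, then $\zeta\to0$ and $R_2\to R$, proves the lower bound.

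*Direct part for $\tilde E$.* Let $R<H_\infty$. An extra bin is no longer allowed, so we construct the unions of the first $k$ bins. For $0<k<M$, put
$$U_k=\sum_{j\notin\mathcal J}\lfloor kN_j/M\rfloor z^j,\qquad\Delta_k=\frac kM\big((1+z)^n-W_0\big)-DU_k .$$
The coefficients of $\Delta_k$ lie in $[0,3D]$ for $j\in[\eta n,(1-\eta)n]$, and in $[0,e^{nh(\eta)}]$ otherwise. Hence
$$|\Delta_k(z)|\le3(n+1)e^{nh(\eta)}\max\{1,|z|\}^n.$$
We have $\max\{1,\xi\}/(1+\xi)=e^{-H_\infty}$ and $h(\eta)<H_\infty-R$. By (17), it follows that $|\Delta_k(z)|\le e^{-cn}W_0(|z|)/M$ near $\xi$.

Lemma 8, applied with $W_0/M$, gives $Y_k\equiv\Delta_k\pmod{(z-\xi)^{t+1}}$. Put
$$F_k=U_k+\big\langle(kW_0/M+Y_k)/D\big\rangle,\qquad F_0=0 .$$
By (1) and (18),
$$\big\|DF_k-\tfrac kM(1+z)^n\big\|\le C^ne^{-nv}.\tag{19}$$
On $\mathcal J$ we have $DF_k[j]=(k+o(1))\binom nj/M$, uniformly in $k$ and $j$. Off $\mathcal J$ we have $F_k[j]=\lfloor kN_j/M\rfloor$. Therefore, for every $j$,
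$$0\le F_1[j]\le\dots\le F_{M-1}[j]\le N_j.$$

For $k<M$, give bin $k$ the designs of layer $j$ numbered $F_{k-1}[j]+1,\dots,F_k[j]$. Give bin $M$ all remaining words. Every bin $A$ is $t$-regular, and (19) gives $\|W_A-(1+z)^n/M\|\le C^ne^{-nv}$. By Lemma 4 and (3), $\tilde I(f_n)\le C^ne^{-2nv}$. For large $T$ this also implies the uniformity in Definition 1. Thus $\tilde E\ge2v-C$, and we conclude as before. ∎

Since $V(0)=1/2$, the zero-rate exponent for the BEC is asymptotic to $\sqrt{2\log(1/(1-\varepsilon))}$ as $\varepsilon\to1$, for almost every $p$ and under both criteria.

The formula for $\tilde E$ cannot extend to $R>H_\infty$. At such rates the most likely word has probability $e^{-nH_\infty}\ge2/|\mathcal S_n|$ for large $n$, and Pinsker's inequality gives $\tilde E\le2H_\infty$.

We finish with a consequence for the form of the exponent. Call a function a *single-letter formula* if it is first-order definable, with real parameters, in the ordered field of real numbers with the exponential function. This includes every expression built from arithmetic operations, $\exp$, $\log$, and suprema or infima over finitely many real variables under constraints of the same kind. It therefore allows Shannon and Rényi quantities, any fixed number of letters, and auxiliary random variables with bounded alphabets. It does not cover auxiliary alphabets of unbounded size. By Wilkie's theorem [26], every subset of $\mathbb R$ definable in this way is a finite union of points and intervals.

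**Corollary 16.** Let Eve's channel be the BEC with erasure probability $\varepsilon$. There are no single-letter formula $F(R,p,\varepsilon)$ and constant $C$ such that
$$F/C\le E(R;X|Z)\le CF$$
for all $p,\varepsilon\in(0,1)$ and $0<R<H(X|Z)$. The same holds for $\tilde E$. For $E$, it holds even if $R\in(0,\log2)$ is fixed.

*Proof.* Suppose that $F$ exists. The set of $p$ such that
$$\liminf_{\varepsilon\to1}\frac{F(R,p,\varepsilon)}{\log(1/(1-\varepsilon))}>0\quad\text{for some }R\in(0,h(p))$$
is definable. By Theorem 15 it contains no transcendental number, so it is finite by Wilkie's theorem.

On the other hand, it contains $p=2^{-1/m}$ for every positive integer $m$. Indeed, the product of $m$ source bits is then uniform. Eve's view of this product is a degraded version of a BEC with erasure probability $\varepsilon^m$. Proposition 3 therefore gives linear growth in $T$ at rate $(\log2)/(2m)$, under both criteria. This is a contradiction.

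For $E$ at a fixed $R$, the corresponding set is again finite. By Theorem 10 it contains every rational $p$ with $h(p)>R$, which is a contradiction. ∎

## VI. Conclusion

For asymptotically uniform keys of sufficiently low rate, the linear growth of the expurgation exponent extends to exactly the algebraic biases. For almost every bias it is replaced by a square-root law, whose constant is determined by the area between the entropy curve and the key rate.

Our results are asymptotic in the noise of Eve's channel, and they do not give the exact exponent of a fixed channel. For algebraic $p$, we have not determined the constant in the linear growth, the behavior at $R=R^*(p)$, or the growth under the modified criterion. The proof of Theorem 15 does not identify a specific $p$ that obeys the square-root law. The hash functions depend on the precise value of $p$, and we do not know whether they can be computed efficiently.
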